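# Sharp Bounds on Effective Context: What Fragmentation Costs and What Tokenization Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model sees a fixed number of units, which may be bits, bytes or subword tokens. Fesharaki, Rami and Tchamkerten (2026) showed that splitting symbols into fragments can raise the optimal log-loss. They also gave a loss guarantee for greedy tokenization with a prefix-closed vocabulary. How large are these effects, and for which tokenizers does the guarantee hold?

First, we determine the worst-case cost of fragmentation. For order-$k$ Markov sources, $M$ fragments per symbol and a window of $w>k$ symbols, it lies between $\log M/(w-k+1/M)$ and $\log M/(w-k-1+2/M)$ bits per symbol. Second, we prove the tokenization guarantee for every stationary source and for BPE and WordPiece parsing. Our slack is smaller, and it is exact on Markov sources. For Unigram tokenization the guarantee is false, even on memoryless sources. We repair it with an extra $(\log\alpha)/w$ bits per token, where $\alpha$ is the mean token length, and show that the leading constant is optimal. Finally, we prove a converse for all three tokenizers. If the source loss decays as a power law with exponent below one and token spans concentrate, then $w$ tokens are worth $(1+o(1))\alpha w$ source symbols.

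## 1 Introduction

Before a Transformer is trained, its input is cut into units. Byte- and character-level models use small units (Xue et al., 2022; Clark et al., 2022). Most other models use subwords produced by BPE, WordPiece or Unigram tokenization (Sennrich et al., 2016; Devlin et al., 2019; Kudo, 2018). With unlimited context, all these choices have the same optimal loss. With a finite window they do not.

Fesharaki et al. (2026) made this precise in two theorems about Markov sources. Their Theorem 3.1 writes the loss caused by fragmentation as the sum of a context deficit and a phase ambiguity. It shows that this loss is nonnegative, but gives no bound on its size. Their Theorem 4.3 compares the optimal loss with $w$ tokens of context to the optimal loss with $s$ source symbols:

$$
\mathcal L^{\rm tok}_Z(w)\le \mathcal L_Y(s)+\Pr[S_w<s]\,\frac{\log|\mathcal Z|}{\alpha}. \tag{1}
$$

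Here $\mathcal Z$ is the vocabulary, $S_w$ is the number of source symbols in $w$ tokens, and $\alpha$ is the mean token length.

The bound (1) is one-sided, and it is proved for longest-match parsing with a prefix-closed vocabulary. None of the three standard tokenizers has this form in general. BPE is not a longest-match rule, WordPiece vocabularies need not be prefix-closed, and Unigram optimizes over the whole input. This leaves the following question.

<p align="center"><b>By how much can a lossless change of units move the optimal finite-context loss?</b></p>

We give upper and lower bounds for both smaller and larger units. Our contributions are:

- We bound the fragmentation gap independently of the alphabets and the transition probabilities, and we construct matching sources. The window needed for a prescribed worst-case gap is thereby determined to within one symbol (Theorems 3.1 and 3.2).

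- We strengthen (1). The Markov assumption is removed, BPE and WordPiece parsing are covered, and the slack is replaced by a smaller quantity that gives equality on Markov sources (Theorem 4.2).

- We show that (1) fails for Unigram tokenization, and we find the missing term with its sharp constant (Theorems 4.3 and 4.4).

- We prove a converse to (1). For sources with long memory, the two directions together identify the effective context of a tokenizer (Theorem 4.5 and Corollary 4.6).

### 1.1 Related Work

The closest work is Fesharaki et al. (2026), from which we take the loss functions, the source span and the random-phase description of fragmentation. Rajaraman et al. (2024) show that context-free prediction of tokens can approach the entropy rate of a Markov source as the vocabulary grows. Phan et al. (2024) convert token models to byte models when context is unlimited. We keep the vocabulary fixed and both windows finite.

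The combinatorial facts we need about tokenizers are essentially known. Vieira et al. (2025) characterize BPE outputs by their adjacent pairs; see also Berglund et al. (2024). Chatzi et al. (2025) show that, for all three tokenizers, a noncanonical token string cannot be extended to a canonical one. That BPE preserves the Markov property is noted in *Tokenization Renormalization Group* (2026). Our results concern the loss at a given window, for sources that need not be Markov.

Several proof ideas have earlier sources. Spreading a bounded amount of hidden information over a window is the argument of Sharan et al. (2018), and the entropy of an unknown phase is studied by Crutchfield and Feldman (2003). Bounds obtained from the information between past and future grow with the alphabet, whereas ours charge only for boundaries. Theorem 4.2 adapts the proof of McMillan's inequality by Karush (1961). It is related to the lifting of Markov measures through finite-to-one codes (Tuncel, 1981). Dębowski (2010) compares block entropies under variable-length coding. The dyadic intervals in Appendix A.1 come from adaptive online learning (Hazan and Seshadhri, 2009; Daniely et al., 2015).

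## 2 Background

A source is a stationary process $\{Y_i\}_{i\in\mathbb Z}$ on a finite alphabet $\mathcal Y$. It is assumed to be Markov only where we say so.

### 2.1 Finite-Context Predictors

An $s$-context predictor $q$ assigns a distribution $q(\cdot\mid c)$ on $\mathcal Y$ to each $c\in\mathcal Y^s$. The smallest expected log-loss of such a predictor is

$$
\mathcal L_Y(s)=H(Y_1\mid Y_{1-s}^0).
$$

This decreases to the entropy rate $h$. For a Markov source of order $k$, it equals $h$ when $s\ge k$.

### 2.2 Stationary Parses

A vocabulary $\mathcal Z$ is a finite set of nonempty strings over $\mathcal Y$. We write $\ell$ for their maximum length and $\Gamma$ for concatenation. For a stationary process $\{Z_j\}$ on $\mathcal Z$, put

$$
\alpha=\mathbb E|Z_1|,\qquad S_w=|Z_1|+\dots+|Z_w|.
$$

Lay the tokens end to end, with $Z_1$ starting at position $1$, and mark the last symbol of each token. Call the marked text $\omega$, and let $T$ be the left shift. Moving the origin to a typical symbol gives a process $(Y_i,B_i)$, where $B_i=1$ indicates a mark. Its law is defined by

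$$
\mathbb E f(Y,B)=\frac1\alpha\,\mathbb E\sum_{i=0}^{|Z_1|-1}f(T^i\omega). \tag{2}
$$

This process is stationary, because $T^{|Z_1|}\omega$ has the same law as $\omega$. We call $\{Z_j\}$ a *parse* of the source if $Y$ in (2) has the law of the source. Its optimal loss, in bits per source symbol, is

$$
\mathcal L^{\rm tok}_Z(w)=\frac1\alpha H(Z_1\mid Z_{1-w}^0).
$$

A token string *occurs* if it has positive probability as a block of $\{Z_j\}$. A parse is *produced by* a tokenizer $\Pi$ if every occurring string is a block of some output of $\Pi$. This includes the long-run convention of Fesharaki et al.: when growing prefixes of a typical realization of an ergodic source are tokenized, every limit point of the token-block frequencies is such a parse.

**Notation.** We write $\log$ for the base-2 logarithm, $h_2$ for the binary entropy function, and $x^+=\max(x,0)$. Blocks are always contiguous.

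## 3 How Much Can Fragmentation Hurt?

A fragmentation map is an injection $\varphi:\mathcal Y\to\mathcal X^M$, where $\mathcal X$ is finite and $M\ge2$. The fragmented process is $X_{M(i-1)+\theta}=\varphi(Y_i)_\theta$ for $1\le\theta\le M$. Let $\Theta$ be an independent uniform phase in $\{1,\dots,M\}$, so that $X'_j=X_{j+\Theta}$ is stationary. With $n$ fragments of context, the optimal loss per source symbol is

$$
\mathcal L^{\rm frag}_X(n)=\min_q\sum_{\theta=1}^M\mathbb E\big[-\log q(X_\theta\mid X_{\theta-n}^{\theta-1})\big]=M\mathcal L_{X'}(n).
$$

Fesharaki et al. decompose the gap

$$
\Delta(w)=\mathcal L^{\rm frag}_X(Mw)-\mathcal L_Y(w).
$$

For $w>k$, their formula is $M$ times a mutual information with $\Theta$. Read directly, it gives only $\Delta(w)\le M\log M$. The gap is in fact much smaller. The proof is in Appendix A.1.

> **Theorem 3.1 (Size of the fragmentation gap).** For every stationary source, every fragmentation map and all integers $w>v\ge0$,
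> $$
> \mathcal L^{\rm frag}_X(Mw)\le\mathcal L_Y(v)+\min\left\{\frac{\log M}{w-v-1+2/M},\ 4\log^2(2M)\right\}.
> $$
> In particular, for a Markov source of order $k<w$, the minimum with $v=k$ is an upper bound on $\Delta(w)$.

**Proof idea.** The phase carries at most $\log M$ bits. Its cost can be spread over the part of the window that is not needed to hold $v$ source symbols. When $w=v+1$, almost no such part remains. In that case we mix the phase hypotheses on nested dyadic intervals, which gives the second bound.

The first bound cannot be improved beyond a shift of the window by one symbol. The constructions are in Appendix A.2.

> **Theorem 3.2 (Matching sources).** Let $M\ge2$.
>
> (i) For all $w>k\ge1$, there are an ergodic Markov source of order $k$ and a fragmentation map with
> $$\Delta(w)=\frac{\log M}{w-k+1/M}.$$
>
> (ii) For all integers $t>w\ge\log M$, there is an i.i.d. source with binary fragments such that
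> $$\Delta(w)\ge\frac{\log M}{t}-\frac{1+\sqrt{\log M}}{t-w}.$$

**Implication for byte- and character-level models.** Fix $k\ge1$ and $\delta>0$. By the two theorems, the smallest $w>k$ that ensures $\Delta(w)\le\delta$ for all order-$k$ sources and all maps is either

$$
\left\lceil k+\frac{\log M}{\delta}-\frac1M\right\rceil
$$

or the next integer. The extra context needed to offset fragmentation therefore does not grow with the memory of the source.

Large fragment alphabets are not needed to approach the bound. Taking $t=w+\lceil w(\log M)^{-1/4}\rceil$ in (ii) gives $\Delta(w)\ge(1-o(1))(\log M)/w$ as $M\to\infty$, uniformly in $w\ge\log M$.

## 4 How Much Context Does a Tokenizer Supply?

We now turn to larger units. The vocabularies of the following tokenizers contain all single symbols.

**Three tokenizers.** *BPE* starts from single symbols and an ordered list of pairs. It repeatedly merges the adjacent pair that comes first in the list, at its leftmost occurrence, until no listed pair remains.

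*Longest match*, the WordPiece rule, repeatedly emits the longest vocabulary string that begins the remaining text.

*Unigram* gives each token a positive cost and returns the segmentation of least total cost. Ties are broken lexicographically by token lengths. After rescaling, any positive costs are negative log-probabilities.

Only two properties of a parse matter for our bounds.

> **Definition 4.1 (Unambiguous and local parses).** A parse is *unambiguous* if $\Gamma$ is injective on the token strings that occur. It is *$w$-local* if $\Gamma$ is injective on the token strings all of whose blocks of at most $w+1$ tokens occur.

A $w$-local parse is unambiguous, and it is $w'$-local for every $w'\ge w$. The next lemma collects the facts credited in Section 1.1. We include a proof in Appendix A.3.

**Lemma 4.1.** *Parses produced by the three tokenizers are unambiguous. Those produced by BPE are $1$-local. Those produced by longest match are $(\ell-1)$-local, and $1$-local if the vocabulary is prefix-closed.*

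**The information missing from a window.** Fix $s\ge0$, and let $C_j$ be the last $s$ source symbols up to the end of $Z_j$. Define

$$
D(w,s)=\frac1\alpha I(Z_1;C_0\mid Z_{1-w}^0),\qquad
\sigma(w,s)=\frac1\alpha\,\mathbb E\min\big\{\log|\mathcal Z|,\ (s-S_w)^+\log|\mathcal Y|\big\}.
$$

The quantity $\sigma(w,s)$ can be measured from the span distribution, and it never exceeds the slack in (1). The following theorem therefore contains (1). It is proved in Appendix A.4.

> **Theorem 4.2 (Tokenization gain for local parses).** For every $w$-local parse of a stationary source and every $s\ge0$,
> $$
> \mathcal L^{\rm tok}_Z(w)\le\mathcal L_Y(s)+D(w,s)\le\mathcal L_Y(s)+\sigma(w,s).
> $$
> If the source is Markov of order $k\le s$, the first inequality is an equality. Conversely, an unambiguous parse with $\mathcal L^{\rm tok}_Z(w)=h$ must be $w$-local.

In particular, suppose that $w$ tokens always span the memory of a Markov source. Then an unambiguous parse reaches the entropy rate at window $w$ if and only if it is $w$-local.

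**Proof idea.** We replace the token process by a Markov chain with the same local statistics. By locality, the output of this chain can still be recovered from its text. Its entropy is thus at most the cost of coding that text with the source predictor, and this cost depends only on local statistics.

**Example.** Let $Y_i=Y_{i-s}\oplus N_i$, with i.i.d. Bernoulli($p$) noise and $0<p<1$. Use longest match on all binary strings of length at most $M$, and let $s=Mw+j$ with $w\ge1$ and $1\le j\le M$. Given the window, the first $j$ bits of the next token are fair. Each later bit has conditional entropy $h_2(p)$. Hence

$$
\mathcal L^{\rm tok}_Z(w)-\mathcal L_Y(s)=\frac jM\big(1-h_2(p)\big),\qquad \sigma(w,s)=\frac jM.
$$

So $\sigma$ is attained as $p\to0$. The slack in (1) is at least one bit per bit for every $j$.

**From local to unambiguous parses.** Unigram chooses its segmentation globally, so distant tokens can constrain each other even if the source has no memory. The next result is proved in Appendix A.5.

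> **Theorem 4.3 (Failure for Unigram).**
>
> (i) There is a Unigram tokenizer with three letters and six tokens such that, for every i.i.d. source of full support, $\mathcal L^{\rm tok}_Z(w)>\mathcal L_Y(1)$ for all $w\ge1$.
>
> (ii) For every $w\ge1$, there are ergodic first-order Markov sources and Unigram tokenizers, with $\alpha$ arbitrarily large, such that
> $$\mathcal L^{\rm tok}_Z(w)\ge\mathcal L_Y(1)+\frac{\log\alpha-2}{\alpha(w+2)}.$$

Since $\Pr[S_w<1]=0$, inequality (1) does not extend to Unigram. One additional term restores it, as we prove in Appendix A.6.

> **Theorem 4.4 (Tokenization gain for unambiguous parses).** For every unambiguous parse of a stationary source, all $w\ge v\ge0$ and all $s\ge0$,
> $$
> \mathcal L^{\rm tok}_Z(w)\le\mathcal L_Y(s)+\sigma(v,s)+\frac{\kappa}{\alpha(w-v+1)},
> $$
> where $\kappa=\log\big(1+2e\alpha\ln(e\alpha)\big)$. If the source is Markov of order $k\le s$, one may take $\kappa=\log\alpha$.

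In both cases $\kappa\sim\log\alpha$ as $\alpha\to\infty$. For first-order sources, the choice $v=s=1$ bounds the excess loss by $(\log\alpha)/(\alpha w)$. By Theorem 4.3(ii), the leading constant $1$ is optimal.

**A converse.** A token window shows boundaries as well as text. It can therefore outperform a source window of the same span. The next theorem limits this advantage. Its proof is in Appendix A.7.

> **Theorem 4.5 (Limit of the tokenization gain).** Take any parse of a stationary source and integers $w,s\ge0$, $r\ge1$. Put $n=s+\ell-1$ and $\Phi=H(B_{-n}^0\mid Y_{1-n}^0)$. Then
> $$
> \mathcal L^{\rm tok}_Z(w)\ge\mathcal L_Y(n+r-1)-\Pr[S_w>s]\,\frac{\log|\mathcal Z|}{\alpha}-\frac\Phi r.
> $$
> If the parse is unambiguous, then $\Phi\le2\log\ell$. If no token is a prefix of another, then $\Phi\le\log\ell$.

This theorem also covers fragmentation into blocks of varying length, with the original symbols playing the role of tokens. For example, UTF-8 bytes reveal the character boundaries, so $\Phi=0$ once $n\ge4$.

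The two directions meet when the source loss follows a power law, as Hilberg (1990) proposed for natural language. The proof is in Appendix A.8.

> **Corollary 4.6 (Effective context).** Suppose that $\mathcal L_Y(s)-h\sim cs^{-\beta}$, with $c>0$ and $0<\beta<1$. Take an unambiguous parse such that $\Pr[|S_w-\alpha w|>\eta w]=o(w^{-\beta})$ for every $\eta>0$. Then
> $$\mathcal L^{\rm tok}_Z(w)-h\sim c(\alpha w)^{-\beta}\qquad(w\to\infty).$$

**Interpretation.** Under these assumptions, the tokenizer affects the leading term of the excess loss only through its mean token length. By Chebyshev's inequality, the span condition holds whenever $\operatorname{Var}S_w=o(w^{2-\beta})$.

## 5 Open Questions and Limitations

Three quantitative gaps remain. At the single window $w=k+1$, we place the worst fragmentation gap only between orders $\log M$ and $\log^2M$. We do not know whether $\kappa=\log\alpha$ suffices in Theorem 4.4 for all sources. Nor do we know whether the factor $2$ in $\Phi\le2\log\ell$ is needed.

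The examples in Theorems 3.2(i) and 4.3(ii) use alphabets that grow with the parameters. Regular-expression pretokenization and randomized segmentation fall outside Lemma 4.1. All our bounds concern optimal expected loss. We do not extend the sequence-by-sequence transfer in Theorem 4.1 of Fesharaki et al., and we make no claim about what training attains.

## 6 Conclusion

Hiding the boundaries between symbols costs about $(\log M)/(w-k)$ bits per symbol in the worst case. Imposing token boundaries costs nothing beyond the missing source history when the parse is local, as it is for BPE and WordPiece. For Unigram it can cost about $(\log\alpha)/w$ further bits per token. The gain from seeing boundaries is similarly limited. Up to these terms and the tails of the span distribution, a token window performs like a source window of comparable span.

## A Proof of Theorems

The proof of Theorem 4.5 uses no other result of this paper, so we may apply that theorem throughout. Taking $s=w\ell$ and $r\to\infty$ in it gives $\mathcal L^{\rm tok}_Z(w)\ge h$ for every parse and every $w$. Hence

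$$
H(Z_1\mid Z_{-\infty}^0)\ge\alpha h. \tag{3}
$$

### A.1 Proof of Theorem 3.1

**The first bound.** The blocks $\varphi(Y_j)$ form a parse of $X'$ with $\alpha=\ell=M$, and no block is a prefix of another. The token loss of this parse at window $v$ is $\mathcal L_Y(v)/M$.

Apply Theorem 4.5 with token window $v$, $s=Mv$ and $r=M(w-v-1)+2$. Then $n+r-1=Mw$, the span term vanishes, and $\Phi\le\log M$. Thus

$$
\mathcal L_{X'}(Mw)\le\frac{\mathcal L_Y(v)}M+\frac{\log M}{M(w-v-1)+2}.
$$

Multiplying by $M$ gives the claim.

**The second bound.** Put $n=M(v+1)-1\le Mw$. It suffices to bound $\mathcal L^{\rm frag}_X(n)$.

For each $t\in\mathbb Z$, define an expert $P_t$ with lifetime $[t,t+M-1]$. It assumes that a block begins at $t$. It predicts sequentially from the law of $\varphi(Y_1)$ given that the previous $v$ blocks spell $x_{t-Mv}^{t-1}$. Whenever its conditioning event has probability zero, it predicts uniformly.

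Let $J=\lfloor\log M\rfloor$. A *grid interval* is a set $[a2^i,(a+1)2^i-1]$ with $a\in\mathbb Z$ and $0\le i\le J$. For a grid interval $I$, let $\mathcal E(I)$ be the set of experts whose lifetime contains $I$. Then $1\le|\mathcal E(I)|\le M$.

For a sequential predictor $P$, write $P[I]=\prod_{j\in I}P(x_j\mid x_{<j})$. We define a predictor $Q_I$ on each grid interval, beginning with the longest ones. Let $Q_I^+$ be the predictor of the parent of $I$, or the uniform predictor if $|I|=2^J$. Then $Q_I$ is the Bayesian mixture, started at the left end of $I$, with

$$
Q_I[I]=\Big(1-\frac1M\Big)Q_I^+[I]+\frac1{M|\mathcal E(I)|}\sum_{t\in\mathcal E(I)}P_t[I]. \tag{4}
$$

The same formula on initial segments of $I$ defines its one-step predictions, which are all positive. At time $j$ we predict with $Q_{\{j\}}$.

*This prediction uses only $n$ past fragments.* It is computed from the grid intervals $I$ containing $j$ and the experts in the sets $\mathcal E(I)$. Each such expert is alive at $j$, so $t\ge j-M+1$. It reads nothing before position $t-Mv\ge j-n$. The intervals themselves also begin after $j-M$. The construction is invariant under shifts by $2^J$. Hence the prediction at time $j$ is $q_{j\bmod 2^J}(\cdot\mid x_{j-n}^{j-1})$, for fixed $n$-context predictors $q_0,\dots,q_{2^J-1}$.

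*It is nearly as good as every expert.* If $I_1,I_2$ are the halves of $I$, then (4) gives

$$
Q_{I_1}[I_1]\,Q_{I_2}[I_2]\ge(1-1/M)^2Q_I[I].
$$

Iterate down to singletons and apply (4) to $I$ itself. For every $t\in\mathcal E(I)$, we obtain

$$
\prod_{j\in I}Q_{\{j\}}(x_j\mid x_{<j})\ge(1-1/M)^{2|I|}M^{-2}P_t[I].
$$

The lifetime of $P_t$ is the disjoint union of its maximal grid intervals. There are at most two of each length below $2^J$, and at most one of length $2^J$. On every sequence, our loss over that lifetime therefore exceeds the loss of $P_t$ by at most

$$
2(2J+1)\log M+2M\log\frac M{M-1}\le4\log^2M+2\log M+4\le4\log^2(2M).
$$

*Removing the dependence on time.* Apply this bound to the fragmented process, shifted so that a block starts at $t$. The expected loss of $P_t$ is then $\mathcal L_Y(v)$. Averaging over $t=1,\dots,2^J$ gives

$$
2^{-J}\sum_{u=0}^{2^J-1}\sum_{\theta=1}^M\mathbb E\big[-\log q_u(X_\theta\mid X_{\theta-n}^{\theta-1})\big]\le\mathcal L_Y(v)+4\log^2(2M).
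$$

Each inner sum is at least $\mathcal L^{\rm frag}_X(n)$. ∎

### A.2 Proof of Theorem 3.2

**Part (i).** The source will announce its phase periodically, encrypted with a key emitted $Mk$ fragments earlier.

Put $N=M(w-k)+1$. Let $K_0$ be uniform on $\mathbb Z_N$, and set $K_j=K_0+j \pmod N$. Independently, let $\{U_j\}$ be i.i.d. uniform on $\mathbb Z_M$. Define

$$
A_j=\begin{cases}U_{j-Mk}+j\pmod M,&K_j=0,\\0,&K_j\ne0,\end{cases}
\qquad X_j=(K_j,U_j,A_j).
$$

Let $Y_i=X_{M(i-1)+1}^{Mi}$, and let $\varphi$ be the identity.

A shift by $M$ acts on $(K,U)$ as a rotation of $\mathbb Z_N$ times a Bernoulli shift. The rotation is ergodic because $\gcd(M,N)=1$, and the Bernoulli shift is mixing. So the product is ergodic, and $Y$ is stationary and ergodic.

The $K$- and $A$-coordinates of $Y_1$ are functions of $Y_{1-k}^0$. Its $U$-coordinates are independent of the past. Thus $Y$ is Markov of order $k$, and $\mathcal L_Y(w)=M\log M$.

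Use primes for variables shifted by $\Theta$. Then $K'_0$, $\{U'_j\}$ and $\Theta$ are independent, and $A'_j=U'_{j-Mk}+j+\Theta \pmod M$ when $K'_j=0$. Consider predicting $X'_0$ from positions $-Mw,\dots,-1$. The window determines $K'_0$, and the fresh key $U'_0$ costs $\log M$ bits. If $K'_0\ne0$, nothing else is unknown.

Suppose $K'_0=0$, which has probability $1/N$. Earlier announcements in the window lie at positions among $-N,-2N,\dots$. Their keys have distinct indices, all at most $-N-Mk=-Mw-1$, and so lie outside the window. The window is therefore independent of $\Theta$. It contains $U'_{-Mk}$, so $A'_0$ is uniform given the window. It follows that

$$
\mathcal L_{X'}(Mw)=(1+1/N)\log M,\qquad \Delta(w)=\frac{M\log M}N.
$$

**Part (ii).** Put $d=(\log M)/t<1$, and choose $\rho\in(0,1)$ with $1-h_2((1+\rho)/2)=d$. Let the $Y_i$ be i.i.d. strings of $M$ independent bits. The first bit equals $1$ with probability $(1+\rho)/2$, and the others are fair. Then $\mathcal L_Y(w)=M-d$.

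Define

$$
F=Mt-H(X'_1,\dots,X'_{Mt})=\sum_{i=0}^{Mt-1}\big(1-\mathcal L_{X'}(i)\big).
$$

The summands are nonnegative and nondecreasing. Therefore

$$
\Delta(w)=d-M\big(1-\mathcal L_{X'}(Mw)\big)\ge d-\frac F{t-w}. \tag{5}
$$

Relative to fair bits, $(X'_1,\dots,X'_{Mt})$ has density $M^{-1}\sum_{\theta=1}^M\Lambda_\theta$, where

$$
\Lambda_\theta=\prod_{\substack{1\le j\le Mt\\ j\equiv\theta\ (\mathrm{mod}\ M)}}\big(1+\rho(2x_j-1)\big).
$$

Let $\mathbb E_1$ denote expectation under the density $\Lambda_1$. Under this law, each other $\Lambda_\theta$ has mean one and is independent of $\Lambda_1$. By symmetry and Jensen's inequality,

$$
F=\mathbb E_1\log\Big(\frac1M\sum_\theta\Lambda_\theta\Big)\le\mathbb E_1\log\Big(1+\frac{\Lambda_1}M\Big)\le1+\mathbb E_1(\log\Lambda_1-\log M)^+.
$$

The variable $\log\Lambda_1$ has mean $td=\log M$ and variance

$$
t(1-\rho^2)(\operatorname{artanh}\rho)^2(\log e)^2\le t\rho^2(\log e)^2\le2td\log e\le4\log M.
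$$

The first inequality is $x\le\sinh x$ at $x=\operatorname{artanh}\rho$, and the second is Pinsker's inequality. The positive part of a centered variable has mean at most half its standard deviation. Thus $F\le1+\sqrt{\log M}$, and (5) completes the proof. ∎

### A.3 Proof of Lemma 4.1

Call a token string $z$ *canonical* if $\Pi(\Gamma(z))=z$. The map $\Gamma$ is injective on canonical strings. For unambiguity, it suffices to show that blocks of canonical strings are canonical. For $w$-locality, it then suffices to show that a string is canonical whenever its blocks of at most $w+1$ tokens are.

**Unigram.** Suppose a block has a cheaper segmentation, or an equally cheap one that is lexicographically preferred. Substituting it improves the whole string in the same sense.

**Longest match.** A string $z_1^n$ is noncanonical exactly when, for some $i$, a vocabulary string longer than $z_i$ is a prefix of $\Gamma(z_i^n)$. Such a witness within a block is also a witness for the whole string. Every witness lies within at most $\ell$ consecutive tokens. If the vocabulary is prefix-closed, the witness can be shortened to length $|z_i|+1$, and it then lies within two tokens.

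**BPE.** As long as two boundaries survive, the merges between them are, in order, those that BPE makes on that segment alone. Indeed, a merge preferred in the whole text is also preferred within the segment. At termination no listed pair remains, so blocks of canonical strings are canonical.

Now suppose that all tokens and adjacent pairs of $z_1^n$ are canonical, and run BPE on $\Gamma(z_1^n)$. If some merge removes a boundary of $z_1^n$, take the first such merge, say between $z_i$ and $z_{i+1}$. By the preceding observation, BPE also makes this merge on $\Gamma(z_iz_{i+1})$ alone. This is a contradiction. All boundaries therefore survive, and each segment becomes its token $z_i$. ∎

### A.4 Proof of Theorem 4.2

We begin with two facts that are also used in Appendix A.6. Let $q$ be an optimal $s$-context source predictor. For a string $a$, let $q(a\mid c)$ be the product of its successive predictions along $a$, starting from context $c$. Applying (2) to $-\log q(Y_1\mid Y_{1-s}^0)$ gives

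$$
\mathbb E[-\log q(Z_1\mid C_0)]=\alpha\mathcal L_Y(s). \tag{6}
$$

Next, let $C$ be a random context and $A$ a random nonempty string of finite mean length. Then

$$
H(A\mid C)\le\log(e\,\mathbb E|A|)+\mathbb E[-\log q(A\mid C)]. \tag{7}
$$

To see this, write $H(A\mid C)\le H(|A|)+H(A\mid C,|A|)$. A positive integer variable with mean $\mu$ has entropy at most $\log(e\mu)$. For each fixed length, $q(\cdot\mid c)$ is a probability distribution, so Gibbs' inequality bounds the second term.

**The Markov replacement.** Put $V_j=(Z_{j-w+1}^j,C_j)$. There is a fixed function $g$ with $V_j=g(V_{j-1},Z_j)$. Draw $\hat V_0$ with the law of $V_0$. For $j\ge1$, draw $\hat Z_j$ from $\Pr(Z_1=\cdot\mid V_0=\hat V_{j-1})$, and set $\hat V_j=g(\hat V_{j-1},\hat Z_j)$.

By induction, each pair $(\hat V_{j-1},\hat Z_j)$ has the law of $(V_0,Z_1)$. So, almost surely, every block of at most $w+1$ tokens of $\hat Z_1^n$ occurs in the original parse. By locality, $\Gamma(\hat Z_1^n)$ determines $\hat Z_1^n$.

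Let $\hat C_j$ be the second component of $\hat V_j$. Then

$$
q(\Gamma(\hat Z_1^n)\mid\hat C_0)=\prod_{j=1}^nq(\hat Z_j\mid\hat C_{j-1}).
$$

From (6) and (7) we obtain

$$
nH(Z_1\mid V_0)=H(\hat Z_1^n\mid\hat V_0)\le H(\Gamma(\hat Z_1^n)\mid\hat C_0)\le\log(e\alpha n)+n\alpha\mathcal L_Y(s).
$$

Letting $n\to\infty$ gives $H(Z_1\mid V_0)\le\alpha\mathcal L_Y(s)$. The first inequality of the theorem now follows from the identity

$$
\alpha\mathcal L^{\rm tok}_Z(w)=H(Z_1\mid V_0)+\alpha D(w,s).
$$

**The slack.** Fix a value of $Z_{1-w}^0$ with span $S$. Then $C_0$ takes at most $|\mathcal Y|^{(s-S)^+}$ values, and $Z_1$ takes at most $|\mathcal Z|$. Their mutual information is at most the logarithm of the smaller number. Averaging gives $D(w,s)\le\sigma(w,s)$.

**Equality.** If the source is Markov of order $k\le s$, then (3) gives

$$
H(Z_1\mid V_0)\ge H(Z_1\mid Z_{-\infty}^0)\ge\alpha h=\alpha\mathcal L_Y(s).
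$$

**Necessity of locality.** If $\mathcal L^{\rm tok}_Z(w)=h$, then (3) gives $H(Z_1\mid Z_{1-w}^0)=H(Z_1\mid Z_{-\infty}^0)$. Thus $\{Z_j\}$ is Markov of order $w$. Every string whose blocks of at most $w+1$ tokens occur then has positive probability itself. By unambiguity, $\Gamma$ is injective on these strings. ∎

### A.5 Proof of Theorem 4.3

By Appendix A.3, the tokens between any two boundaries of a Unigram parse are the tokenization of the text between them.

**Part (i).** Take $\mathcal Y=\{a,b,c\}$ and $\mathcal Z=\{a,b,c,cc,ac,cb\}$. The token $c$ costs $2$, and all other tokens cost $1$. Every segmentation has a boundary before each $a$ and after each $b$.

A run of $2u$ letters $c$ costs at least $u$, with equality only when all its tokens are $cc$. A run of $2u+1$ letters costs at least $u+2$. Write $[cc]^w$ for $w$ copies of the token $cc$. Then

$$
\Pi(ac^{2w})=(a,[cc]^w),\qquad \Pi(ac^{2w+1})=(ac,[cc]^w),
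$$

$$
\Pi(c^{2w}b)=([cc]^w,b),\qquad \Pi(c^{2w+1}b)=([cc]^w,cb).
$$

Each of these four texts appears with positive probability after a $b$ and before an $a$. So all four token strings occur. Consequently, every block of at most $w+1$ tokens occurs in each of

$$
(a,[cc]^w,cb)\qquad\text{and}\qquad(ac,[cc]^w,b).
$$

Both strings spell $ac^{2w+1}b$, so the parse is not $w$-local. It is unambiguous, and therefore Theorem 4.2 and (3) give $\mathcal L^{\rm tok}_Z(w)>h=\mathcal L_Y(1)$.

**Part (ii).** Let $m\ge2$, $M=2m$ and $n=(w+1)M+1$. The letters are $a_1,\dots,a_m$, $b_1,\dots,b_m$ and $c_1,\dots,c_n$. The source is a stationary concatenation of independent frames

$$
a_I\,c_1c_2\cdots c_n\,b_J,
$$

where $I$ and $J$ are independent and uniform on $\{1,\dots,m\}$. This is an irreducible first-order Markov chain with $\mathcal L_Y(1)=2\log m/(n+2)$.

Single letters have cost greater than $w+2+2M^2$. The other tokens are as follows.

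| Type | Token | Range | Cost |
|---|---|---|---|
| head | $a_ic_1\cdots c_p$ | $1\le i\le m,\ 1\le p\le M$ | $1+(p-2i)^2$ |
| middle | $c_{t+1}\cdots c_{t+M}$ | $1\le t\le wM$ | $1$ |
| tail | $c_{wM+p+1}\cdots c_nb_j$ | $1\le j\le m,\ 1\le p\le M$ | $1+(p-2j)^2$ |

No token crosses a frame boundary. A segmentation of a frame that avoids single letters consists of a head, $w$ middles and a tail, with the same $p$ in the head and the tail. Its cost is

$$
w+2+(p-2I)^2+(p-2J)^2=w+2+2(p-I-J)^2+2(I-J)^2.
$$

This is less than the cost of one single letter. The unique optimum is therefore $p=I+J$. Each frame has $w+2$ tokens, so $\alpha=(n+2)/(w+2)$, and $m\le\alpha\le M$.

The previous token determines the type of the next one. A head encodes the fresh pair $(I,J)$, so predicting it costs $2\log m$ bits. A middle is determined by the previous token. When the tail is predicted, the window holds only the $w$ middles, and these reveal only $I+J$. The tail thus costs

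$$
H(J\mid I+J)=2\log m-H(I+J)\ge\log m-1=\log M-2.
$$

Dividing by the frame length $\alpha(w+2)$ gives

$$
\mathcal L^{\rm tok}_Z(w)-\mathcal L_Y(1)\ge\frac{\log M-2}{\alpha(w+2)}\ge\frac{\log\alpha-2}{\alpha(w+2)}.\qquad∎
$$

### A.6 Proof of Theorem 4.4

Put $r=w-v+1$, and let $b_i=H(Z_{i+1}\mid Z_1^i,C_0)$ for $i\ge0$. Since $(C_0,Z_1)$ determines $C_1$, stationarity gives $b_{i+1}\le b_i$. Moreover,

$$
\alpha\mathcal L^{\rm tok}_Z(w)=H(Z_r\mid Z_{1-v}^{r-1})\le b_{r-1}+I(Z_r;C_0\mid Z_{1-v}^{r-1})\le b_{r-1}+\alpha\sigma(v,s).
$$

The last step counts values as in Appendix A.4. The conditioning leaves at most $(s-|\Gamma(Z_{1-v}^0)|)^+$ symbols of $C_0$ undetermined.

Set $\gamma=b_{r-1}-\alpha\mathcal L_Y(s)$. It remains to show that $r\gamma\le\kappa$, and we may assume $\gamma>0$. Define

$$
G(n)=H(Z_1^n\mid C_0)-n\alpha\mathcal L_Y(s)=\sum_{i=0}^{n-1}\big(b_i-\alpha\mathcal L_Y(s)\big).
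$$

By monotonicity of $b_i$, we have $G(n)\ge n\gamma$ for $n\le r$.

**Coding a random number of tokens.** Let $U$ be a positive integer variable of finite mean, independent of the parse. By unambiguity, the text $A=\Gamma(Z_1^U)$ determines both $U$ and $Z_1^U$. Hence

$$
H(A\mid C_0)=H(U)+\mathbb EG(U)+\alpha\mathcal L_Y(s)\,\mathbb EU.
$$

By (6), the last term equals $\mathbb E[-\log q(A\mid C_0)]$. Since $\mathbb E|A|=\alpha\mathbb EU$, inequality (7) gives

$$
H(U)+\mathbb EG(U)\le\log(e\alpha\,\mathbb EU). \tag{8}
$$

**General sources.** Choose $\Pr(U=n)$ proportional to $2^{\gamma n}$ on $\{1,\dots,r\}$. Then $H(U)+\gamma\mathbb EU=\log\sum_{n=1}^r2^{\gamma n}$. Put $x=r\gamma\ln2$. Comparing the sum with an integral and applying (8), we get

$$
e^{x/2}\le\frac{e^x-1}x\le\frac1r\sum_{n=1}^r2^{\gamma n}\le e\alpha.
$$

Thus $x\le2\ln(e\alpha)$, and in turn $e^x\le1+e\alpha x\le1+2e\alpha\ln(e\alpha)$. This says that $r\gamma\le\kappa$.

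**Markov sources.** If $k\le s$, then (3) gives $b_i\ge\alpha\mathcal L_Y(s)$ for every $i$. So $G$ is nonnegative and nondecreasing. Take $U$ geometric with mean $N$. As $N\to\infty$, we have $H(U)=\log(eN)-o(1)$ and $\Pr(U\ge r)\to1$. Then (8) yields $r\gamma\le G(r)\le\log\alpha$. ∎

### A.7 Proof of Theorem 4.5

Let $\tilde q$ agree with an optimal $w$-token predictor on windows of span at most $s$, and let it be uniform on all other windows. Its loss $\lambda$ per source symbol satisfies

$$
\lambda\le\mathcal L^{\rm tok}_Z(w)+\Pr[S_w>s]\,\frac{\log|\mathcal Z|}\alpha. \tag{9}
$$

**Predicting the marked text.** Spell each token over $\mathcal Y\times\{0,1\}$, with a mark on its last symbol only. No such spelling is a prefix of another. Each distribution $\tilde q(\cdot\mid z_{1-w}^0)$ therefore factors into one-step conditional distributions along the spelling. These define a predictor of $W_1=(Y_1,B_1)$ from the marked past. By (2), its expected loss is $\lambda$.

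Let $\tau$ be the last marked position at or before $0$, so that $\tau\ge1-\ell$. The previous $w$ tokens span at most $s$ symbols exactly when $[\tau-s,\tau]$ contains at least $w+1$ marks. In that case they can be read from $B_{\tau-s}^\tau$ and $Y_{\tau-s+1}^\tau$. Since $\tau-s\ge-n$, the prediction depends only on $B_{-n}^0$ and $Y_{1-n}^0$. Thus

$$
H(W_1\mid B_{-n}^0,Y_{1-n}^0)\le\lambda.
$$

By stationarity and the chain rule,

$$
r\,\mathcal L_Y(n+r-1)\le H(Y_1^r\mid Y_{1-n}^0)\le\Phi+H(W_1^r\mid B_{-n}^0,Y_{1-n}^0)\le\Phi+r\lambda.
$$

Together with (9), this proves the inequality.

**Bounding $\Phi$.** The interval $[-n,0]$ has at least $\ell$ positions, so it contains a mark. Its first and last marks each have at most $\ell$ possible positions. If the parse is unambiguous, these two positions and the text between them determine all marks in the interval. Hence $\Phi\le2\log\ell$.

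If no token is a prefix of another, the first mark and the text determine the remaining marks by left-to-right decoding. Hence $\Phi\le\log\ell$. ∎

### A.8 Proof of Corollary 4.6

Fix $0<\eta<1/2$. Apply Theorem 4.4 with $v=\lfloor(1-\eta)w\rfloor$ and $s=\lfloor(1-2\eta)\alpha w\rfloor$. By the span assumption, $\sigma(v,s)=o(w^{-\beta})$. The last term in that theorem is $O(1/w)=o(w^{-\beta})$. Therefore

$$
\limsup_{w\to\infty}(\alpha w)^\beta\big(\mathcal L^{\rm tok}_Z(w)-h\big)\le c(1-2\eta)^{-\beta}.
$$

Next apply Theorem 4.5 with $s=\lceil(1+\eta)\alpha w\rceil$ and $r=\lceil\eta\alpha w\rceil$. Since $\Phi\le2\log\ell$, both subtracted terms are $o(w^{-\beta})$. Therefore

$$
\liminf_{w\to\infty}(\alpha w)^\beta\big(\mathcal L^{\rm tok}_Z(w)-h\big)\ge c(1+2\eta)^{-\beta}.
$$

Letting $\eta\downarrow0$ completes the proof. ∎
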